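# The Quantum Sample Complexity of Nested Expectations and Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of repeatedly nested expectations with a quantum simulator. In such a quantity, conditional expectations alternate with $D$ layers of nonlinear maps, which we call links. The best known algorithm reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1}\log^{3D+1}(1/\varepsilon))$ simulator calls, and the best known lower bound is $\Omega(1/\varepsilon)$. We close this gap for every fixed $D$, first proving lower bounds and then giving an algorithm that matches them. The complexity is $\Theta(\varepsilon^{-1}\log^D(1/\varepsilon))$ for Lipschitz links. It is $\Theta(\varepsilon^{-1}(\log\log(1/\varepsilon))^D)$ for optimal stopping, finite-horizon planning and scalar convex links. For one nesting with a given link, the rate $1/\varepsilon$ is attainable if and only if the link is operator Lipschitz.

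## I. Introduction

Many decisions are made after part of the uncertainty has been resolved. A physician sees a test result and then chooses a treatment. The holder of an option sees today's price and then chooses whether to exercise. To value the test or the option, one averages over what will be observed. Each term of this average is a nonlinear function of further averages, over what is still unknown. Several rounds of decisions lead to a repeatedly nested expectation [1], [2].

A quantum computer estimates a single expectation to accuracy $\varepsilon$ with $\Theta(1/\varepsilon)$ calls to a simulator. Recent algorithms extend this speedup to nested expectations, at the price of three logarithmic factors per nesting [11]. This leaves open whether nesting has any unavoidable cost, and if so, how large it is. We answer both questions.

### A. Our Contributions

We first show that each nesting can multiply the cost by $\log(1/\varepsilon)$ when the links are Lipschitz, and by $\log\log(1/\varepsilon)$ when they are maxima. In particular, $O(1/\varepsilon)$ calls do not suffice even for optimal stopping with one decision.

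We then give an algorithm that matches these bounds up to constants, jointly in the accuracy and the confidence. It needs only second-moment bounds, and its query count does not depend on the number of states. For one nesting, we also characterize the complexity of every continuous link.

All our bounds count simulator calls. We do not claim that the operations between calls have small circuits.

### B. Related Work

Nested Monte Carlo is analyzed in [1]. Multilevel methods [3] bring its classical cost close to $\varepsilon^{-2}$ at fixed depth, for optimal stopping [4] and for Lipschitz links [2]. Planning at a cost independent of the number of states goes back to [5].

Two lines of work bear directly on our results: *(i)* quantum algorithms for expectations, and *(ii)* perturbation bounds for functions of matrices.

Quantum mean estimation was developed in [6], [7], and the last logarithmic factors under a second-moment bound were removed in [8]. The matching lower bound is from [9]. In [10], one nesting is handled with $\widetilde O(1/\varepsilon)$ calls. The closest work is [11, Theorem 1.6], which attains root mean squared error $\varepsilon$ with $O(\varepsilon^{-1}\log^{3D+1}(1/\varepsilon))$ calls for Lipschitz links, including optimal stopping. The lower bound quoted there is the one for a single mean.

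A Lipschitz function need not be Lipschitz when applied to Hermitian matrices, and $|x|$ is an example [12]. See [14] for a survey. Aleksandrov and Peller [13] show that, for perturbations of size $\eta$, the loss for $|x|$ is of order $\log\log(1/\eta)$. For general Lipschitz functions they have an upper bound of order $\log(1/\eta)$ and an example of order $\sqrt{\log(1/\eta)}$. Our Lemma 3 adapts their estimates, and our example for maxima uses the Hilbert matrix in the way customary in that subject. Our Lipschitz example attains the full logarithm. We do not know of an earlier source for it, or for the connection with nested expectations.

We also use standard tools of quantum query complexity. The lower bound places the input in superposition [18] and applies a hybrid argument [19]. The threshold test in our algorithm is the reflection algorithm for the adversary bound [15], [16], in the version for unitary oracles [17].

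## II. Problem Setting

Fix a depth $D\ge1$ and a number of actions $A\ge1$. Let $\mathcal Y$ be a finite set of outcomes, of any size. The sets of histories are $\mathcal H_0=\{\emptyset\}$ and $\mathcal H_{d+1}=\mathcal H_d\times\mathcal Y\times[A]$ for $d<D$. Each history $h$ has an unknown distribution $p_h$ on $\mathcal Y$.

For $h\in\mathcal H_D$, each outcome $y$ has a known payoff $G_{hy}\in\mathbb R$. For $h\in\mathcal H_d$ with $d<D$, each outcome has a known link $g_{hy}:\mathbb R^A\to\mathbb R$. Values are defined by
$$
v_h=\sum_y p_h(y)\,G_{hy},\qquad G_{hy}=g_{hy}(v_{hy1},\dots,v_{hyA})\quad\text{for } d<D. \tag{1}
$$
The goal is to estimate $v_\emptyset$. The case $A=1$ is the repeatedly nested expectation of [2], [11]. Unknown rewards are modelled by including them in the outcome.

Table I shows an optimal stopping problem with $D=A=1$, three equally likely outcomes and $v_\emptyset=0.5$. Our hard instances contain many near-ties like the third row, at many different scales.

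**Table I: An example with one decision**

| Outcome $y$ | Reward for stopping | Value of continuing | $G_y$ |
|---|---|---|---|
| 1 | 0.3 | 0.6 | 0.6 |
| 2 | 0.5 | 0.2 | 0.5 |
| 3 | 0.4 | 0.4 | 0.4 |

Consider the random trajectory with $h_0=\emptyset$, $y_d\sim p_{h_d}$ and uniformly random actions. We assume
$$
\mathbb E\big[G_{h_dy_d}^2\big]\le1\qquad(0\le d\le D). \tag{2}
$$

As in [8], [11], a *simulator* is a unitary $U=\bigoplus_hU_h$ with
$$
U_h|0\rangle=\sum_y|y\rangle\otimes\psi_{hy},\qquad \|\psi_{hy}\|^2=p_h(y),
$$
where the $\psi_{hy}$ are arbitrary vectors in a finite-dimensional workspace. A *query* is one controlled application of $U$ or $U^\dagger$, used as a black box.

We consider the four classes in Table II. Other known Lipschitz constants and moment bounds reduce to these by rescaling.

**Table II: Classes of links and their nesting factors**

| Class | Actions | Links | $\lambda(\varepsilon)$ |
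|---|---|---|---|
| Lip | $A\ge1$ | 1-Lipschitz for the sup norm | $\ln(1/\varepsilon)$ |
| Cvx | $A=1$ | convex and 1-Lipschitz | $\ln\ln(1/\varepsilon)$ |
| Stop | $A=1$ | $\max\{r_{hy},z\}$ | $\ln\ln(1/\varepsilon)$ |
| Plan | $A\ge2$ | $r_{hy}+\max_a z_a$ | $\ln\ln(1/\varepsilon)$ |

In the class Plan, $v_\emptyset$ is an optimal action value in a Markov decision process with $D+1$ steps.

For each class, $Q(\varepsilon,\delta)$ is the least $T$ with the following property. For every outcome set, workspace, links and payoffs, some $T$-query circuit estimates $v_\emptyset$ within $\varepsilon$, with probability at least $1-\delta$, on every simulator satisfying (2).

We also study individual links. Let $f$ be continuous and nonconstant on $J=[-\frac12,\frac12]$, scaled to have range $[0,1]$. Write $Q_f(\varepsilon)$ for the complexity when $D=A=1$, $\delta=1/3$, every link equals $f$, and all inner means are promised to lie in $J$. The *operator modulus of continuity* of $f$ is
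$$
\Omega_f(\eta)=\sup\{\|f(B)-f(B')\|:\ \|B-B'\|\le\eta\}.
$$
Here $B,B'$ range over Hermitian matrices of any common size with spectra in $J$, and $\|\cdot\|$ is the operator norm. The function $f$ is *operator Lipschitz* if $\Omega_f(\eta)=O(\eta)$.

## III. Lower Bound

The following limits apply to every quantum algorithm.

**Theorem 1 (Lower bound).**

*(a) Fix $D$, $A$ and a class in Table II. There are $c,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/3$,*
$$
Q(\varepsilon,\delta)\ge c\,\frac{\lambda(\varepsilon)^D}{\varepsilon}\ln\frac1\delta .
$$

*(b) For every $f$ as above and $0<\eta\le1$, we have $Q_f(\Omega_f(\eta)/4)\ge 1/(8\eta)$.*

The hard instances have payoffs in $[-1,1]$, and all their transitions except the last are known. To build them, we draw the inner means from the spectral distribution of a matrix. Two nearby matrices give simulators that are hard to distinguish, even if the matrices do not commute. The resulting values can differ by as much as the operator modulus. The proof is in the appendix.

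## IV. Our Algorithm: Reflection Search

The algorithm does not estimate the inner means. It uses an identity that expresses the difference of two values through the difference of their simulators. From this identity it builds a threshold test, and it locates the value by repeated tests.

For a finite matrix $M$, let $\gamma_2(M)$ be the minimum of $\max_i\|\alpha_i\|\cdot\max_j\|\beta_j\|$ over factorizations $M_{ij}=\langle\alpha_i,\beta_j\rangle$. Inner products are conjugate-linear in the first argument. Put
$$
O_U=|1\rangle\langle0|\otimes U+|0\rangle\langle1|\otimes U^\dagger .
$$
This operator is Hermitian and unitary, and it costs two queries. We also write $O_U$ for its tensor product with an identity.

Let $\mathcal U$ be a set of simulators and let $v:\mathcal U\to[-\sigma,\sigma]$. We say that $v$ has a *$(W,\zeta)$-factorization* if, on every finite subset of $\mathcal U$, there are finite-dimensional vectors $\alpha_U,\beta_U$ and a matrix $E$ such that
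$$
\begin{gathered}
v(U)-v(U')=\langle\alpha_U,(O_U-O_{U'})\beta_{U'}\rangle+E(U,U'),\\
\|\alpha_U\|^2,\ \|\beta_U\|^2\le W,\qquad\gamma_2(E)\le\zeta .
\end{gathered}\tag{3}
$$
The appendix constructs such a factorization for a slight modification of $v_\emptyset$.

**Algorithm 1: Reflection Search**

1. Set $I=[-\sigma,\sigma]$. Let $k\ge0$ be the least integer with $2\sigma(2/3)^k\le\varepsilon$.
2. For $j=k,k-1,\dots,1$:
   - Let $t$ be the midpoint of $I$, and let $\Delta=|I|/3$.
   - Run $\mathrm{Test}(t,\Delta)$ independently $\lceil5(j+\ln(1/\delta))\rceil$ times.
   - If a majority answer "high", delete the lowest third of $I$. Otherwise delete the highest third.
3. Output the midpoint of $I$.

### A. Sampling Criteria

All queries are made inside $\mathrm{Test}(t,\Delta)$. Set $T=\lceil4+64W/\Delta\rceil$. Choose finite subsets
$$
\mathcal U_+\subseteq\{U\in\mathcal U:v(U)\ge t+\Delta/2\},\qquad \mathcal U_-\subseteq\{U\in\mathcal U:v(U)\le t-\Delta/2\},
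$$
each $1/(100T)$-dense in the set containing it, in operator norm. They exist because the unitary group is compact. If either is empty, the test returns the appropriate constant answer.

Let $S_U=1\oplus O_U\oplus(-O_U)$ and $e=1\oplus0\oplus0$. Lemma 5 turns (3) into vectors $a_U$ for $U\in\mathcal U_+$ and $b_{U'}$ for $U'\in\mathcal U_-$, all orthogonal to $e$, with
$$
S_Ua_U=a_U,\quad S_{U'}b_{U'}=-b_{U'},\quad\langle a_U,b_{U'}\rangle=1,\quad\|a_U\|\le\tfrac14,\quad\|b_{U'}\|\le\tfrac{16W}{\Delta}. \tag{4}
$$
Let $Z$ act as $+1$ on the span of $\{e+a_U:U\in\mathcal U_+\}$ and as $-1$ on its orthogonal complement. This reflection does not depend on the unknown simulator.

The test prepares a counter in the uniform superposition over $i=0,\dots,T-1$ and applies $(ZS_U)^i$ to $e$. It then measures whether the counter is still in the uniform superposition, and answers "high" if so.

### B. Stopping Criteria

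The search stops once $|I|\le\varepsilon$. Earlier tests have larger gaps and are geometrically cheaper. They can therefore be repeated more often without changing the order of the total cost.

## V. Analytical Performance Guarantees

**Theorem 2 (Upper bound).**

*(a) Fix $D$, $A$ and a class in Table II. There are $C,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/3$,*
$$
Q(\varepsilon,\delta)\le C\,\frac{\lambda(\varepsilon)^D}{\varepsilon}\ln\frac1\delta .
$$
*The same estimator has root mean squared error at most $2\varepsilon$.*

*(b) There is an absolute constant $C$ such that $Q_f(318\,\Omega_f(\eta))\le C/\eta$ for every $f$ as above and $0<\eta\le1$.*

The proof is in the appendix. Theorems 1 and 2 determine $Q(\varepsilon,\delta)$ up to constants depending on $D$ and $A$. By Chebyshev's inequality, they also determine the cost of attaining root mean squared error $\varepsilon$, which is the criterion in [11]. The factor $\log^{3D+1}(1/\varepsilon)$ there becomes $\log^D(1/\varepsilon)$ for Lipschitz links and $(\log\log(1/\varepsilon))^D$ for optimal stopping.

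**Corollary 1.** *$Q_f(\varepsilon)=O(1/\varepsilon)$ if and only if $f$ is operator Lipschitz.*

*Proof.* If $Q_f(\varepsilon)\le C'/\varepsilon$, then Theorem 1(b) gives $\Omega_f(\eta)\le32C'\eta$. If $\Omega_f(\eta)\le C'\eta$, apply Theorem 2(b) with $\eta=\varepsilon/(318C')$. ∎

Every function on $J$ with a Hölder continuous derivative is operator Lipschitz, while some continuously differentiable functions are not [14]. Continuous differentiability is therefore not enough for the rate $1/\varepsilon$.

## APPENDIX

### PROOF OF LOWER BOUND

We use two classical facts.

**Lemma 1.**

*(i) (Hilbert's inequality [21].) The $n\times n$ matrix with zero diagonal and off-diagonal entries $1/(l-k)$ has norm at most $\pi$.*

*(ii) (Two-constants theorem [22].) There is an absolute $\kappa\in(0,1)$ such that every function $P$ holomorphic near the disc $|z|\le3$ satisfies*
$$
|P(1)|\le\Big(\max_{[-2,-1]}|P|\Big)^{\kappa}\Big(\max_{|z|\le3}|P|\Big)^{1-\kappa}.
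$$

Take $A=1$ and $\mathcal Y=[N]$, where $N$ will be large. At nonterminal histories, a fixed unitary prepares the uniform distribution. At terminal histories, the first two outcomes have payoffs $+1$ and $-1$, and the others have payoff $0$. A terminal mean $\mu$ is produced by the rotation
$$
\mathsf R(\mu)=\frac1{\sqrt2}\begin{pmatrix}\sqrt{1+\mu}&-\sqrt{1-\mu}\\ \sqrt{1-\mu}&\sqrt{1+\mu}\end{pmatrix},
$$
extended by the identity.

For a square matrix $B$ with $\|B\|<1$, define $\mathsf R(B)$ by power series. If $\|B\|,\|B'\|\le\frac12$, then $\|B^k-B'^k\|\le k2^{1-k}\|B-B'\|$. Also $\sum_{k\ge1}k2^{1-k}\big|\binom{1/2}{k}\big|=1/\sqrt2$. Hence, whether or not the matrices are Hermitian,
$$
\|\mathsf R(B)-\mathsf R(B')\|\le\|B-B'\|. \tag{5}
$$

We draw the terminal means at random and purify this choice. That is, we store the random labels in extra registers, in a state whose squared amplitudes give their joint law, and we control each query on these registers. The circuit touches them only through these controls. Its acceptance probability therefore equals the average acceptance probability over the random instance.

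We begin with one nesting and then treat general depth.

**Part (b).** Put $\varepsilon=\Omega_f(\eta)/4$. Choose Hermitian $B_0,B_1$ with spectra in $J$ and a unit vector $\phi$ such that
$$
\|B_0-B_1\|\le\eta,\qquad\langle\phi,f(B_1)\phi\rangle-\langle\phi,f(B_0)\phi\rangle>3\varepsilon .
$$
Under hypothesis $i\in\{0,1\}$, draw the $N$ inner means independently by measuring $B_i$ in the state $\phi$. For large $N$, the value is within $\varepsilon/2$ of $\langle\phi,f(B_i)\phi\rangle$ with probability at least $0.99$. Compare the output of a correct $T$-query estimator with the midpoint of these two numbers. This gives a test whose acceptance probabilities under the two hypotheses differ by at least $1/4$.

Under both hypotheses, the purified initial state is $\phi^{\otimes N}$. A query at history $y$ applies $\mathsf R(B_i)$ to the outcome register and the $y$-th copy of $\phi$. The query operators are block diagonal in the history, so by (5) they differ in norm by at most $\eta$. The final states differ by at most $T\eta$, and the acceptance probabilities by at most $2T\eta$. Thus $T\ge1/(8\eta)$. ∎

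For part (a), we need an example that still works after a monotone change of variable.

**Lemma 2.** *Let $n\ge e^{16}$ be an integer. Put $\Gamma=n/16$ for Lip and $\Gamma=(\ln n)/16$ for Stop. There are distinct points $(x_s)_{s\in S}$ in $[-1,1]$ and a real antisymmetric matrix $X$ such that, with $\Lambda=\operatorname{diag}(x_s)$ and $\phi=|S|^{-1/2}(1,\dots,1)$, the following hold.*

*(i) $\|[\Lambda,X]\|\le1$ and $\|X\|\le8^n$.*

*(ii) Let $w:[-1,1]\to[-1,1]$ satisfy $0<\rho\le w'\le3\rho$. There is a link $g$ in the class, mapping $[-1,1]$ into itself, for which $F=\operatorname{diag}(g(w(x_s)))$ is within $3\rho$ of a multiple of the identity and*
$$
\langle\phi,[F,X]\phi\rangle\ge\Gamma\rho .
$$

*Proof.* In each case we choose a real symmetric $H$ with zero diagonal and $\|H\|\le1$. Set $X_{st}=H_{st}/(x_s-x_t)$ for $s\ne t$ and $X_{ss}=0$. Then $[\Lambda,X]=H$, and the Frobenius norm gives
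$$
\|X\|\le\sqrt{|S|}\,\big/\min_{s\ne t}|x_s-x_t| .
$$
Moreover,
$$
\langle\phi,[F,X]\phi\rangle=\frac1{|S|}\sum_{s\ne t}H_{st}\frac{F_s-F_t}{x_s-x_t}. \tag{6}
$$

*Case Lip.* Let $S=\{0,1\}^n$ and
$$
x_s=\sum_{k=1}^ns_k4^{-k},\qquad F_s=\frac\rho2\sum_{k=1}^n(-1)^ks_k4^{-k}.
$$
Suppose $s$ and $t$ first differ at position $l$. In each of the two sums, the later positions contribute at most $4^{-l}/3$ to the difference. Hence
$$
\frac\rho4\le(-1)^l\,\frac{F_s-F_t}{x_s-x_t}\le\rho. \tag{7}
$$
In particular $|F_s-F_t|\le|w(x_s)-w(x_t)|$. Let $g$ interpolate the points $(w(x_s),F_s)$ linearly and be constant outside them. Then $g$ is 1-Lipschitz and $|g|\le\rho\le1$.

Let $\Pi_k$ be the orthogonal projection on $\mathbb R^S$ that averages over the last $n-k$ digits. Put
$$
B=\sum_{k=1}^n(-1)^{k+1}(\Pi_k-\Pi_{k-1}),\qquad H=\tfrac12(B-\operatorname{diag}B).
$$
The differences $\Pi_k-\Pi_{k-1}$ are mutually orthogonal projections. So $\|B\|=1$ and $\|H\|\le1$.

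If $s,t$ first differ at $l$, then $(\Pi_k)_{st}=2^{k-n}$ for $k<l$, and this entry is zero for $k\ge l$. Therefore
$$
(-1)^lB_{st}=2^{-n}\Big(2^{l-1}+\sum_{k=1}^{l-1}(-1)^{l-1-k}2^{k-1}\Big)\ge2^{l-1-n}.
$$
For each $s$ and $l$ there are $2^{n-l}$ such $t$. By (7), the sum (6) is at least
$$
\sum_{l=1}^n2^{n-l}\cdot2^{l-2-n}\cdot\frac\rho4=\frac{n\rho}{16}.
$$
Finally, $\|X\|\le\frac32\,2^{n/2}4^n\le8^n$.

*Case Stop.* Let $S=\{\pm1,\dots,\pm n\}$ and $x_{\pm k}=\pm2^{-k}$. For distinct $k,l\in[n]$, set
$$
H_{k,-l}=H_{-l,k}=\frac1{\pi(l-k)},
$$
and let all other entries be zero. Lemma 1(i) gives $\|H\|\le1$, and $\|X\|\le\sqrt{2n}\,2^n\le8^n$.

Take $g(z)=\max\{z,w(0)\}$. Then $|F_s-w(0)|\le3\rho$, and
$$
\frac{\rho}{1+2^{k-l}}\le\frac{F_k-F_{-l}}{x_k-x_{-l}}\le\frac{3\rho}{1+2^{k-l}} .
$$
This ratio is at least $\rho/2$ for $l>k$ and at most $3\rho\,2^{l-k}$ for $l<k$. So (6) is at least
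$$
\frac{\rho}{\pi n}\Big(\frac12\sum_{j=1}^{n-1}\frac{n-j}{j}-3n\Big)\ge\frac{\rho(\ln n-7)}{2\pi}\ge\frac{\rho\ln n}{16}.\qquad∎
$$

**Part (a).** We first treat Lip with $A=1$ and Stop. Set
$$
n=\Big\lfloor\frac{\ln(1/\varepsilon)}{5D}\Big\rfloor,\qquad\tau=\frac{64^{-n}}{24},
$$
with $\varepsilon$ small enough for Lemma 2 to apply. Then $\Gamma\ge1$. Since $X$ is real and antisymmetric, for real $x$ the numbers
$$
q_s(x)=\big(e^{\tau xX}\phi\big)_s^2,\qquad s\in S,
$$
form a probability distribution.

*Step 1: the links.* We construct functions $w_d:[-1,1]\to[-1,1]$ with $\rho_d\le w_d'\le3\rho_d$. Start with $w_D(x)=x/4$ and $\rho_D=1/4$. Given $w_{d+1}$, let $g_d$ and $F$ be supplied by Lemma 2. Use $g_d$ as every link at depth $d$, and put
$$
w_d(x)=\sum_sq_s(x)\,g_d(w_{d+1}(x_s))=m(\tau x),\qquad m(\theta)=\langle\phi,e^{-\theta X}Fe^{\theta X}\phi\rangle .
$$
We have $m'(0)\ge\Gamma\rho_{d+1}$ and $|m''|\le\|[[F,X],X]\|\le12\cdot64^n\rho_{d+1}$. Thus, for $|\theta|\le\tau$,
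$$
|m'(\theta)-m'(0)|\le\rho_{d+1}/2\le m'(0)/2 .
$$
The induction continues with $\rho_d=\tau m'(0)/2$. It gives
$$
w_0'\ge\rho_*:=\tfrac14(\tau\Gamma/2)^D. \tag{8}
$$

*Step 2: the random instance.* Give the root the label $\xi_\emptyset=x\in[-1,1]$. Each child of a history $h$ independently receives the label $x_s$ with probability $q_s(\xi_h)$. A terminal history $h$ uses the simulator $\mathsf R(\xi_h/4)$. All payoffs and values lie in $[-1,1]$, so (2) holds.

The links are 1-Lipschitz, and an average of $N$ independent variables in $[-1,1]$ has standard deviation at most $N^{-1/2}$. Backward induction gives
$$
\mathbb E|v_h-w_d(\xi_h)|\le(D-d)/\sqrt N\qquad(h\in\mathcal H_d).
$$
Choose $N\ge(D/(\varepsilon\delta))^2$. Then, for every $x$, we have $|v_\emptyset-w_0(x)|\le\varepsilon$ with probability at least $1-\delta$.

*Step 3: moving the parameter into the query operator.* Give each nonroot history $h$ a register $\mathbb C^S$. Let $\Lambda_h$ and $X_h$ denote $\Lambda$ and $X$ acting on this register, and put $\Lambda_\emptyset=xI$.

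Let $V$ apply $\exp(\tau\Lambda_hX_{h'})$ to every parent–child pair $(h,h')$, starting at the root and proceeding by depth. Let $\Phi$ be the state in which every register holds $\phi$. Then $V\Phi$ purifies the labels of Step 2.

Conjugate the whole computation by $V$. The label registers now start in the state $\Phi$, which does not depend on $x$. The algorithm's own operations are unchanged. The query operator $\mathcal O(x)$ applies $\mathsf R(\Theta_h(x)/4)$ at a terminal history $h$, where $\Theta_h=V^\dagger\Lambda_hV$.

The operator $\Lambda_{h'}$ commutes with all factors of $V$ except the one that prepares register $h'$. Hence
$$
\Theta_\emptyset=xI,\qquad\Theta_{h'}=e^{-\tau\Theta_h\otimes X}(I\otimes\Lambda)e^{\tau\Theta_h\otimes X}=\sum_{k\ge0}\frac{\tau^k}{k!}\,\Theta_h^k\otimes C_k, \tag{9}
$$
where $C_0=\Lambda$ and $C_{k+1}=[C_k,X]$. By Lemma 2(i), $\|C_k\|\le(2\|X\|)^{k-1}$ for $k\ge1$. So the map $\Theta_h\mapsto\Theta_{h'}$ is Lipschitz on matrices of norm at most $2$, with constant
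$$
\sum_{k\ge1}\frac{\tau^k}{k!}\,k2^{k-1}(2\|X\|)^{k-1}=\tau e^{4\tau\|X\|}\le2\tau .
$$

Use (9) to define $\Theta_h(x)$ for complex $x$. We have $\|\Theta_h(0)\|\le1$. For $|x|\le1$ and $h\in\mathcal H_d$, induction gives
$$
\|\Theta_h(x)-\Theta_h(0)\|\le(2\tau)^d|x|\quad\text{and}\quad\|\Theta_h(x)\|\le2 .
$$
Thus $\mathcal O$ is holomorphic near the unit disc. Since $\mathcal O(0)$ is unitary, (5) gives
$$
\|\mathcal O(x)\|\le1+(2\tau)^D|x|\qquad(|x|\le1). \tag{10}
$$

*Step 4: counting queries.* Consider a correct $T$-query estimator. Let $P(x)$ be the probability, over the instance and the circuit, that its output exceeds $w_0(0)$.

Put $x_*=3\varepsilon/\rho_*$. Because $\ln64<5$, we have $3x_*\le1$ for small $\varepsilon$. For $\delta\le1/4$, Step 2 and (8) give
$$
P(x)\le2\delta\ \text{ on }[-2x_*,-x_*],\qquad P(x_*)\ge\tfrac12 .
$$

Extend the final state $\Psi(x)$ holomorphically by using $\mathcal O(\bar x)^\dagger$ for inverse queries. Then $P(x)=\langle\Psi(\bar x),\Pi\Psi(x)\rangle$ is holomorphic, where $\Pi$ is the accepting projection. By (10),
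$$
|P(x)|\le\exp\big(6T(2\tau)^Dx_*\big)\qquad(|x|\le3x_*).
$$
Apply Lemma 1(ii) to $z\mapsto P(x_*z)$. Since $(2\tau)^Dx_*=12\varepsilon(4/\Gamma)^D$, we obtain
$$
T\ge\frac{(\Gamma/4)^D}{72\,\varepsilon}\Big(\kappa\ln\frac1{2\delta}-\ln2\Big).
$$
For fixed $D$, the gain $\Gamma$ is of order $\lambda(\varepsilon)$. This proves the bound for all $\delta$ up to an absolute constant $\delta_0$. For $\delta_0<\delta\le1/3$, the median of a constant number of runs has error probability at most $\delta_0$, so the bound follows with a smaller $c$.

*Step 5: the other classes.* The class Cvx contains Stop. For Lip with $A>1$, use links that read only the first coordinate. For Plan, use the links $\max_az_a$ and let action 1 continue in the Stop instance. If the first action other than 1 is taken at depth $d$, let the terminal payoff be the constant $w_{d+1}(0)$. All added histories have fixed simulators and bounded payoffs, and the root value is unchanged. ∎

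### PROOF OF UPPER BOUND

Write $\circ$ for the entrywise product. We use the following properties of $\gamma_2$.

- **(P1)** It is a norm that dominates every entry, and $\gamma_2(M\circ M')\le\gamma_2(M)\gamma_2(M')$. Deleting or repeating rows or columns, or padding with zeros, does not increase it. A block diagonal matrix has the largest norm of its blocks.
- **(P2)** $\gamma_2[a_ib_j]\le\max_i|a_i|\max_j|b_j|$. In particular, $\gamma_2[a_i-b_j]\le\max_i|a_i|+\max_j|b_j|$. For real $a_i,b_j$, the matrices $[\sin(a_i-b_j)]$ and $[\cos(a_i-b_j)]$ have norm at most 1.
- **(P3)** If $\min_ia_i-\max_jb_j\ge\Delta>0$, then $\gamma_2[1/(a_i-b_j)]\le1/\Delta$.
- **(P4)** $\gamma_2(M)=\max_{\|B\|\le1}\|M\circ B\|$.

Properties (P1) and (P2) follow from direct sums and tensor products of factorizations. For (P3), let $t$ be the midpoint of the gap and write
$$
\frac1{a_i-b_j}=\int_0^\infty e^{-u(a_i-t)}e^{-u(t-b_j)}\,du .
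$$
Each factor has squared $L^2$ norm at most $1/\Delta$. Property (P4) is the Grothendieck–Haagerup characterization of Schur multipliers [20, Chapter 8].

Call a link $g$ *$(K,\eta)$-linearizable* on a set if, on every finite subset, there are matrices $M_1,\dots,M_A,E$ with
$$
g(z)-g(z')=\sum_{a=1}^AM_a(z,z')(z_a-z'_a)+E(z,z'),\qquad\gamma_2(M_a)\le K,\quad\gamma_2(E)\le K\eta. \tag{11}
$$

**Lemma 3.** *Let $0<\eta\le1\le R$ and $L=3+\ln(R/\eta)$. Let $C_A$ denote a constant depending only on $A$.*

*(i) Links in Lip are $(C_AL,\eta)$-linearizable on $[-R,R]^A$.*

*(ii) Links in Cvx, Stop and Plan are $(C_A\ln L,\eta)$-linearizable on $[-R,R]^A$.*

*(iii) A continuous $f$ is $(53\,\Omega_f(\eta)/\eta,\eta)$-linearizable on $J$.*

*Proof.* (i) Partition $\mathbb R^A$ into half-open dyadic cubes of side $2^j\eta$, for each $j\ge0$. Call two cubes of the same side *adjacent* if their integer indices differ by at most 1 in every coordinate. Parents of adjacent cubes are adjacent. Once $2^j\eta>R$, all cubes meeting $[-R,R]^A$ are adjacent.

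A pair $(z,z')$ therefore falls into one of two cases:

- It lies in adjacent cubes at level 0.
- There is exactly one level at which its cubes are nonadjacent and their parents are adjacent.

In both cases the indices differ by at most 3 in each coordinate. Consider the block formed by such a pair of cubes, of side $\ell$. Subtracting the value of $g$ at a corner of the first cube and using (P2) gives $\gamma_2[g(z)-g(z')]\le5\ell$.

Put the blocks of the first kind into $E$. On a block of the second kind, some coordinate $a$ separates the cubes by at least $\ell$. There set
$$
M_a=\frac{g(z)-g(z')}{z_a-z'_a},
$$
and set the other matrices to zero. This block has norm at most 5, by (P1) and (P3).

Blocks with the same level and index offset form a block diagonal pattern. There are at most $7^A$ offsets and $O(L)$ levels. Hence $\gamma_2(M_a)\le C_AL$ and $\gamma_2(E)\le C_A\eta$.

(ii) First let $g(z)=\max_az_a$. Split the pairs into $A^2$ blocks according to the smallest maximizing indices $i$ of $z$ and $j$ of $z'$. If $i=j$, the difference is $z_i-z'_i$. Otherwise put
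$$
s=z_i-z_j+\eta,\qquad s'=z'_j-z'_i+\eta,\qquad\theta=\frac{s}{s+s'} .
$$
Direct substitution gives
$$
z_i-z'_j=\theta(z_i-z'_i)+(1-\theta)(z_j-z'_j)+(2\theta-1)\eta .
$$
It remains to show that $\gamma_2[2\theta-1]=O(\ln L)$ on this block.

Here $\ln s$ depends only on $z$, and $\ln s'$ only on $z'$. Both lie in one interval of length at most $L$. Thus $u=\ln s-\ln s'$ satisfies $\gamma_2[u]\le L$. From $\sin(\omega u)=\int_0^\omega u\cos(\omega'u)\,d\omega'$ and (P2), we get $\gamma_2[\sin(\omega u)]\le\min\{1,\omega L\}$. The classical integral
$$
2\theta-1=\tanh\frac u2=2\int_0^\infty\frac{\sin(\omega u)}{\sinh(\pi\omega)}\,d\omega
$$
then gives
$$
\gamma_2[2\theta-1]\le2\int_0^\infty\frac{\min\{1,\omega L\}}{\sinh(\pi\omega)}\,d\omega=O(\ln L).
$$
This proves the claim for Plan.

Taking two coordinates and holding one fixed proves it for $\max\{z,t\}$ with $|t|\le R$. On a finite subset of $[-R,R]$, a convex 1-Lipschitz function agrees with its piecewise linear interpolant. The interpolant has the form
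$$
c_0+c_1z+\sum_k\nu_k\max\{z,t_k\},\qquad |c_1|\le1,\quad\nu_k\ge0,\quad\sum_k\nu_k\le2,\quad|t_k|\le R .
$$
Summing the decompositions proves the claim for Cvx, and hence for Stop.

(iii) Let $x_k=-\frac12+k\eta$ be the grid points in $J$, and let $\Lambda=\operatorname{diag}(x_k)$. Put $M_{kl}=(f(x_k)-f(x_l))/(x_k-x_l)$ for $k\ne l$, and $M_{kk}=0$.

Let $H$ be Hermitian with zero diagonal and $\|H\|\le1$. Define the anti-Hermitian matrix $X$ by $X_{kl}=H_{kl}/(x_k-x_l)$ and $X_{kk}=0$. The integral
$$
\frac{\mathrm i}{2\pi}\int_0^{2\pi}(\pi-u)e^{-\mathrm i(k-l)u}\,du
$$
equals $1/(k-l)$ for $k\ne l$ and zero for $k=l$. So (P2) and (P4) give $\|X\|\le\pi/(2\eta)$.

Take $t=\eta/\pi$ and $B=e^{-tX}\Lambda e^{tX}$. Since $[\Lambda,X]=H$, we have $\|B-\Lambda\|\le t\le\eta$. Since $[f(\Lambda),X]=M\circ H$, Taylor's formula for $f(B)=e^{-tX}f(\Lambda)e^{tX}$ gives
$$
\Omega_f(\eta)\ge\|f(B)-f(\Lambda)\|\ge t(1-t\|X\|)\|M\circ H\|\ge\frac{\eta}{2\pi}\|M\circ H\|.
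$$
The off-diagonal part of any contraction is $H_1+\mathrm iH_2$, where $H_1,H_2$ are Hermitian, have zero diagonal, and have norm at most 2. By (P4), $\gamma_2(M)\le8\pi\Omega_f(\eta)/\eta$.

Now round $z,z'$ down to grid points $\bar z,\bar z'$, and use $M(\bar z,\bar z')$ in (11). The remainder is
$$
M(\bar z,\bar z')\big((\bar z-z)-(\bar z'-z')\big)+\big(f(z)-f(\bar z)\big)-\big(f(z')-f(\bar z')\big).
$$
Its norm is at most $(16\pi+2)\Omega_f(\eta)\le53\,\Omega_f(\eta)$. ∎

The next lemma shows that each nesting costs one factor of $AK$.

**Lemma 4.** *Let $\mathcal U$ be a set of simulators on which $\mathbb E[G_{h_dy_d}^2]\le\sigma^2$ for all $d$. Suppose every link is $(K,\eta)$-linearizable on the set of arguments it receives. Then $v_\emptyset$ has a $(W,\zeta)$-factorization with*
$$
W=(1+\sigma^2)\sum_{d=0}^D(AK)^d,\qquad\zeta=K\eta\sum_{d=0}^{D-1}(AK)^d .
$$

*Proof.* Fix a finite subset of $\mathcal U$. We construct an identity of the form (3) for every $v_h$, by backward induction. Primes refer to the simulator $U'$. Expanding the inner products verifies
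$$
v_h-v_h'=\sum_yG_{hy}\langle\psi_{hy},\psi_{hy}-\psi'_{hy}\rangle+\sum_yG'_{hy}\langle\psi_{hy}-\psi'_{hy},\psi'_{hy}\rangle+\sum_y\langle\psi_{hy},\psi'_{hy}\rangle(G_{hy}-G'_{hy}). \tag{12}
$$
In the space on which $O_U$ acts, put
$$
o_h=|0\rangle|h\rangle|0\rangle,\qquad\chi_h=|1\rangle|h\rangle\sum_yG_{hy}|y\rangle\otimes\psi_{hy}.
$$
The first two sums in (12) equal $\langle\chi_h,(O_U-O_{U'})o_h\rangle$ and $\langle o_h,(O_U-O_{U'})\chi_h'\rangle$. At depth $D$, the third sum vanishes.

At smaller depths, apply (11) to $G_{hy}-G'_{hy}$, and call its remainder $E_{hy}$. Factor its $a$-th coefficient as
$$
M_{hya}(U,U')=\langle\mu_{hya}(U),\nu_{hya}(U')\rangle,\qquad\|\mu_{hya}\|^2,\ \|\nu_{hya}\|^2\le K .
$$
Substituting the identities for the children gives the identity for $h$, with
$$
\begin{aligned}
\alpha_h&=\chi_h\oplus o_h\oplus\bigoplus_{y,a}\alpha_{hya}\otimes\psi_{hy}\otimes\mu_{hya},\\
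\beta_h&=o_h\oplus\chi_h\oplus\bigoplus_{y,a}\beta_{hya}\otimes\psi_{hy}\otimes\nu_{hya},\\
E_h&=\sum_y\big[\langle\psi_{hy},\psi'_{hy}\rangle\big]\circ\Big(E_{hy}+\sum_aM_{hya}\circ E_{hya}\Big).
\end{aligned}
$$
It follows that
$$
\|\alpha_h\|^2\le1+\sum_yp_h(y)G_{hy}^2+K\sum_{y,a}p_h(y)\|\alpha_{hya}\|^2 .
$$
Unrolling this recursion gives $\|\alpha_\emptyset\|^2\le\sum_d(AK)^d(1+\mathbb E[G_{h_dy_d}^2])\le W$. The same bound holds for $\beta_\emptyset$.

For any matrices $B_y$, we have
$$
\gamma_2\Big(\sum_y[\langle\psi_{hy},\psi'_{hy}\rangle]\circ B_y\Big)\le\max_y\gamma_2(B_y).
$$
To see this, factor each $B_y$ with squared vector norms at most $\gamma_2(B_y)$, tensor with $\psi_{hy}$, take the direct sum, and use $\sum_y\|\psi_{hy}\|^2=1$. Hence
$$
\gamma_2(E_h)\le K\eta+AK\max_{y,a}\gamma_2(E_{hya}).
$$
Since $E_h=0$ at depth $D$, we get $\gamma_2(E_\emptyset)\le\zeta$. ∎

**Lemma 5.** *Suppose $v:\mathcal U\to[-\sigma,\sigma]$ has a $(W,\varepsilon/6)$-factorization with $W\ge\sigma$, and let $\delta\le1/3$. Then the vectors in (4) exist for every $\Delta\ge\varepsilon/3$. Algorithm 1 makes $O(W\varepsilon^{-1}\ln(1/\delta))$ queries. Its error is at most $\varepsilon/2$ with probability at least $1-\delta$, and its mean squared error is at most $\varepsilon^2$.*

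*Proof.* *The vectors.* On $\mathcal U_+\times\mathcal U_-$, let $B=[1/(v(U)-v(U'))]$. By (P3), $\gamma_2(B)\le1/\Delta$, so $\gamma_2(E\circ B)\le1/2$. The matrix
$$
\Big[\frac1{v(U)-v(U')-E(U,U')}\Big]=B\circ\sum_{i\ge0}(E\circ B)^{\circ i}
$$
therefore has norm at most $2/\Delta$. Tensor a factorization of this matrix with the vectors in (3), and rescale. We obtain new vectors with
$$
\langle\alpha_U,(O_U-O_{U'})\beta_{U'}\rangle=2,\qquad\|\alpha_U\|\le\tfrac14,\qquad\|\beta_{U'}\|\le16W/\Delta .
$$

Split $\alpha_U=\alpha^++\alpha^-$ along the $\pm1$ eigenspaces of $O_U$. Split $\beta_{U'}=\beta^++\beta^-$ along those of $O_{U'}$. The identity becomes $\langle\alpha^+,\beta^-\rangle-\langle\alpha^-,\beta^+\rangle=1$. Thus (4) holds for
$$
a_U=0\oplus\alpha^+\oplus\alpha^-,\qquad b_{U'}=0\oplus\beta^-\oplus(-\beta^+).
$$

*The test.* The probability of the answer "high" is $\big\|T^{-1}\sum_{i<T}(ZS_U)^ie\big\|^2$.

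If $U\in\mathcal U_+$, then $ZS_U$ fixes $e+a_U$. Projecting onto this vector shows that the probability is at least $1/\|e+a_U\|^2\ge16/17$.

If $U\in\mathcal U_-$, then by (4) the vector $e-b_U$ is orthogonal to the span defining $Z$. So $ZS_U(e+b_U)=b_U-e$, which means
$$
(I-ZS_U)(e+b_U)=2e .
$$
The sum telescopes, and the probability is at most $\|e+b_U\|^2/T^2\le1/16$.

Replacing $U$ by a simulator within distance $1/(100T)$ changes the probability by at most $1/50$. So the test is correct with probability at least $0.9$ whenever $|v(U)-t|\ge\Delta/2$. It makes at most $2T$ queries.

*The search.* In round $j$, the length $\ell_j$ of $I$ satisfies
$$
\varepsilon(3/2)^{j-1}<\ell_j\le\varepsilon(3/2)^j,\qquad\ell_j\le2W .
$$
In particular $\Delta\ge\varepsilon/3$. The total number of queries is at most a constant times
$$
\sum_{j\ge1}\frac W\varepsilon\Big(\frac23\Big)^j\Big(j+\ln\frac1\delta\Big)=O\Big(\frac W\varepsilon\ln\frac1\delta\Big).
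$$

If $v$ lies in the middle third of $I$, either answer retains it. Otherwise, Hoeffding's inequality shows that round $j$ discards $v$ with probability at most $\delta4^{-j}$. These probabilities sum to at most $\delta$.

If $v$ is never discarded, the error is at most $\varepsilon/2$. If it is discarded in round $j$, the error is at most $\ell_j$. The mean squared error is therefore at most
$$
\frac{\varepsilon^2}4+\delta\varepsilon^2\sum_{j\ge1}\Big(\frac9{16}\Big)^j\le\varepsilon^2 .\qquad∎
$$

**Proof of Theorem 2(a).** Assumption (2) does not bound the conditional means, so we first confine the arguments of the links. Set
$$
R=2DA^D/\varepsilon,\qquad s(z)=R\sin(z/R).
$$
Replace every link $g$ by $\tilde g(z)=g(s(z_1),\dots,s(z_A))$, and mark the resulting quantities with tildes.

The map $s$ is 1-Lipschitz, and $|s(z)-z|\le\min\{2|z|,z^2/R\}$. Hence
$$
|\tilde G_{hy}-G_{hy}|\le\sum_a\big(|\tilde v_{hya}-v_{hya}|+|s(v_{hya})-v_{hya}|\big).
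$$
Let $e_{q,d}$ be the $L^q$ norm of $\tilde G_{h_dy_d}-G_{h_dy_d}$. Then $e_{q,D}=0$. Jensen's inequality and (2) give
$$
e_{1,d}\le A(e_{1,d+1}+1/R),\qquad e_{2,d}\le A(e_{2,d+1}+2).
$$
Thus $|\tilde v_\emptyset-v_\emptyset|\le DA^D/R=\varepsilon/2$. The modified problem satisfies the moment condition of Lemma 4 with $\sigma=1+2DA^D$, and $|\tilde v_\emptyset|\le\sigma$.

The modification does not increase the linearization constant. Indeed,
$$
s(z)-s(z')=(z-z')\int_0^1\cos\Big(\frac{tz+(1-t)z'}R\Big)dt,
$$
and the integral has $\gamma_2$ norm at most 1 by (P2).

Take $\eta=\varepsilon^2$. By Lemma 3(i) and (ii), every modified link is $(K,\eta)$-linearizable on all of $\mathbb R^A$, with $K=O(\lambda(\varepsilon))$. Lemma 4 gives a factorization of $\tilde v_\emptyset$ with
$$
\sigma\le W=O(\lambda(\varepsilon)^D),\qquad\zeta=O(\varepsilon^2\lambda(\varepsilon)^D).
$$
For small $\varepsilon$ we have $\zeta\le\varepsilon/6$. Lemma 5 and the bound $|\tilde v_\emptyset-v_\emptyset|\le\varepsilon/2$ give both claims. ∎

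**Proof of Theorem 2(b).** Apply Lemmas 3(iii) and 4 with $D=A=\sigma=1$ and $K=53\,\Omega_f(\eta)/\eta$. They give $W=2(1+K)$ and $\zeta=53\,\Omega_f(\eta)$. Lemma 5 with $\varepsilon=6\zeta$ uses $O(1/\Omega_f(\eta)+1/\eta)$ queries.

A minimizer and a maximizer of $f$ can be joined by at most $2/\eta$ steps of length at most $\eta$. Since $f$ has range $[0,1]$, this gives $\Omega_f(\eta)\ge\eta/2$. The number of queries is therefore $O(1/\eta)$. ∎
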